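# Sharp Identification Exponents for the Personalized Dose-response Function Using Randomly Weighted Binary Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo et al. (2024) identify a personalized dose-response function from continuous instruments, an unknown minority of which may be invalid. Their main application is to genetic variants, which are discrete. We determine how much identification remains when $p$ binary instruments shift the treatment through a linear index with independent Gaussian weights. The function has $\sigma$ bounded derivatives in the dose and depends on at most $s<p/2$ instruments. We study the worst-case diameter of its identified set, on a fixed dose interval and for the median subject, as $p\to\infty$. Let $N=2^{p-s}$, and let $k=p-2s$ be the margin of the valid majority.

Suppose the first-stage noise is a sum of $a$ independent scaled exponential variables, as Laplace noise is, and put $r=\sigma+a$. The diameter is $N^{-\sigma+o_P(1)}$ if the invalid instruments are known or if $k\to\infty$. If they are unknown and $k$ is fixed, it is
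$$N^{-\sigma\frac{r(k-1)}{r(k-1)+1}+o_P(1)}.$$
Thus no fixed margin attains the oracle exponent. For standard normal noise the oracle exponent is $\sigma/2$; it is attained when $k\ge2$ and lost entirely when $k=1$. The results concern the population distribution, so the lower bounds apply at every sample size.

**Keywords:** Diophantine approximation, invalid instruments, majority rule, Mendelian randomization, partial identification

## 1. Introduction

Mendelian randomization uses genetic variants as instruments for the effect of an exposure on an outcome. Some variants may act on the outcome directly, and the analyst rarely knows which. A common remedy is to assume that these invalid instruments form a minority. In the linear model this majority rule identifies the effect exactly, however narrow the majority is (Kang et al., 2016).

Luo et al. (2024) extend the rule to the model
$$Y=g(T,\gamma^{\mathsf T}X)+\epsilon,\qquad E(\epsilon\mid X)=0, \tag{1}$$
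where $T$ is the treatment, $X$ contains the candidate instruments, and the nonzero rows of $\gamma$ mark the invalid ones. The personalized dose-response function $g$ is unspecified, so invalid instruments may modify the effect. Identification rests on a majority rule and a completeness condition, their Assumptions 1 and 2. They also state an oracle property, under which not knowing the invalid instruments costs nothing asymptotically. Their theory takes $X$ to be continuous. Their data analysis uses discrete variants, and their Appendix D reports simulations suggesting that the method also works for Bernoulli instruments.

A single discrete instrument can, however, defeat the two assumptions. Let $X_1,X_2,U$ be standard normal and $X_3$ a random sign, all independent, and let $T=X_1+X_2+X_3+U$. Then
$$E[\cos\{\pi(T-X_1)\}\mid X]=-e^{-\pi^2/2}\cos(\pi X_2). \tag{2}$$
On the left, $X_1$ is invalid and the treatment affects everyone. On the right, $X_2$ is invalid and the treatment affects nobody. Each explanation has a valid majority, and each satisfies completeness because it retains a valid Gaussian instrument. The only instrument that both regard as valid is binary, and it moves the treatment by a full period.

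When all the instruments are binary, (1) gives finitely many equations and cannot identify $g$ exactly. Yet the index of $p-s$ valid instruments can take $2^{p-s}$ values, so the identified set may be very small. We find its size on the exponential scale, for a linear first stage with Gaussian weights and either exponential-type or normal noise. The answer depends on the margin $k=p-2s$, which is the smallest number of instruments that two competing explanations can both regard as valid. With $k=1$ there is an exact period, as in (2). With $k\ge2$ there are only approximate common periods, whose quality is governed by simultaneous Diophantine approximation. We turn these into exact observational equivalences, and prove that no other construction gives a worse exponent.

Earlier work treats discreteness and invalidity largely separately. With valid instruments, Santos (2012) and Freyberger and Horowitz (2015) study partial identification in nonparametric instrumental regression, and Freyberger (2017) studies the diameter of the identified set. Torgovitsky (2015) and D'Haultfœuille and Février (2015) obtain point identification from discrete instruments under independence and monotonicity conditions that (1) does not impose. The idea of following orbits generated by changes in a discrete instrument comes from that work.

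With invalid instruments, Guo et al. (2018) weaken the majority rule in the linear model, and Li and Guo (2020) use a control function. Penn et al. (2024) partially identify a finite-dimensional homogeneous effect. Hartford et al. (2021) allow flexible effects, but require each valid instrument to identify the effect by itself, which a binary instrument cannot do here. To our knowledge, the size of the identified set in (1) with discrete instruments has not been determined, nor has its dependence on the margin been observed.

Section 2 collects classical tools, and Section 3 states the results. Sections 4 and 5 prove the lower and upper bounds. Three lemmas are proved in Appendix A.

## 2. A Review of Signed Sums and Approximation

Unless stated otherwise, $\beta\sim N(0,I_p/p)$, and "with high probability" means with probability tending to one over $\beta$. Positive constants $c,C$ may depend on $\sigma$, the noise law, and quantities declared fixed. With high probability,
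$$\|\beta\|_2^2\le2,\qquad p^{-2}\le|\beta_i|\le p^{-1/4}\quad\text{for all }i. \tag{3}$$
For $A\subseteq\{1,\ldots,p\}$ and a sign vector $x$, write $z_A(x)=\sum_{i\in A}\beta_ix_i$, and let $Z_A$ be the range of $z_A$. A set is *$h$-dense* in an interval if every point of the interval is within $h$ of it. We use the following facts.

**(F1)** A randomly signed sum of vectors spanning a $j$-dimensional space takes any given value with probability at most $2^{-j}$. A $j$-dimensional affine space contains at most $2^j$ sign vectors (Odlyzko, 1988).

**(F2)** A randomly signed sum of $j$ nonzero numbers takes any given value with probability at most $j^{-1/2}$ (Erdős, 1945).

**(F3)** If an integer matrix $\Xi$ has $j$ rows and they are linearly independent, then $\Xi\beta$ has density at most $p^{j/2}$. This follows from $\det(\Xi\Xi^{\mathsf T})\ge1$.

**(F4)** The covering radius of a full-rank lattice in $\mathbb R^k$, times the length of the shortest nonzero dual vector, is at most $k/2$ (Banaszczyk, 1993).

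**(F5)** If $|F|\le M\le2$ and $|F^{(r)}|\le C$ on $[-1,1]$, then $|F^{(j)}|\le C'M^{1-j/r}$ there for $j\le r$. See DeVore and Lorentz (1993), also for the polynomial inequalities of Markov, Bernstein and Chebyshev.

Let $\langle\cdot\rangle$ denote distance to the nearest integer. Fix $k\ge2$, and put $\tau=1/(k-1)$ and $\alpha_j=\beta_j/\beta_1$ for $2\le j\le k$. For every $Q\ge1$, Dirichlet's theorem gives an integer $1\le q\le Q$ with $\max_j\langle q\alpha_j\rangle\le2Q^{-\tau}$. Conversely, for every integer $q\ge1$ and every $u>0$,
$$P\{\max_j\langle q\alpha_j\rangle\le u\}\le Cu^{k-1}. \tag{4}$$
Indeed, given $\beta_1$, the $q\alpha_j$ are independent normal variables whose densities modulo one are at most $1+\sqrt p\,|\beta_1|$.

Finally, let $K$ be the probability density proportional to $\exp\{-1/(1-4z^2)\}$ on $(-1/2,1/2)$, and let $K_h=h^{-1}K(\cdot/h)$. This standard bump function satisfies $|\widehat K(\omega)|\le C\exp(-c|\omega|^{1/2})$.

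## 3. Regulation of the Identified Set

Let $X$ be uniform on $\{-1,1\}^p$, and let
$$T=\beta^{\mathsf T}X+U,\qquad Y=g(T,X)+\epsilon,\qquad E(\epsilon\mid X)=0, \tag{5}$$
with $U$ independent of $X$. The weights are drawn once and then held fixed. The analyst knows them and the law of $U$.

Fix an integer $\sigma\ge1$. Write $\|f\|_{C^j}=\max_{i\le j}\sup|f^{(i)}|$ and $\mathcal Af(z)=Ef(z+U)$. We consider two kinds of noise.

**(N1)** $U=\sum_{i=1}^a\lambda_iE_i$, where $a\ge1$, the $\lambda_i$ are fixed and nonzero, and the $E_i$ are independent standard exponential variables.

**(N2)** $U$ is standard normal.

Under (N1), put $r=\sigma+a$. Integration by parts shows that $\mathcal A$ is an isomorphism between the spaces with norms $C^\sigma$ and $C^r$, with inverse $\prod_i(1-\lambda_i\,d/dz)$. Under (N2), the Hermite formula for Gaussian derivatives gives
$$\sup|(\mathcal Af)^{(j)}|\le\sqrt{j!}\,\sup|f|. \tag{6}$$

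For a set $S$ of instruments, let $\mathcal G(S)$ contain the functions $g(t,x)$ that depend on $x$ only through $x_S$ and satisfy $\|g(\cdot,x)\|_{C^\sigma}\le1$ for all $x$. Let $\mathcal G_1(S)$ be the single-index subclass. Its members are $g_0(t,\gamma^{\mathsf T}x)$, where $\gamma$ is supported on $S$, $\|\gamma\|_2\le1$, and all partial derivatives of $g_0$ of order at most $\sigma$ are bounded by one.

Call $g_1,g_2$ *equivalent* if $E\{g_1(T,X)-g_2(T,X)\mid X\}=0$. Any law of $(Y,T,X)$ that satisfies (5) with one of them also satisfies it with the other. Their discrepancy for subject $x$ is
$$\delta(x)=\sup_{|t|\le1}|g_1(t,x)-g_2(t,x)|.$$
Let $\Delta$ be the supremum of the median of $\delta(X)$ over equivalent pairs $g_1\in\mathcal G(S_1)$, $g_2\in\mathcal G(S_2)$ with $|S_1|=|S_2|=s$. Smaller invalid sets are included, since $\mathcal G(S)$ increases with $S$. The oracle diameter $\Delta^{\rm ora}$ is defined with the added restriction $S_1=S_2$.

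In both theorems, $p\to\infty$, $0\le s=s_p<p/2$, $k=p-2s$, and $N=2^{p-s}$.

**Theorem 1** *Suppose $\beta\sim N(0,I_p/p)$ and (N1) holds.*

*(i) We have $\Delta^{\rm ora}=N^{-\sigma+o_P(1)}$. If $k\to\infty$, then also $\Delta=N^{-\sigma+o_P(1)}$.*

*(ii) If $k\ge2$ is fixed, then*
$$\Delta=N^{-\sigma\frac{r(k-1)}{r(k-1)+1}+o_P(1)}.$$

*(iii) If $k=1$, then $c\|\beta\|_\infty^\sigma\le\Delta\le C\|\beta\|_\infty^\sigma$ with high probability. Hence $\Delta$ has order $(\log p/p)^{\sigma/2}$.*

**Theorem 2** *Suppose $\beta\sim N(0,I_p/p)$ and (N2) holds. Then $\Delta^{\rm ora}=N^{-\sigma/2+o_P(1)}$. If $k\ge2$, then also $\Delta=N^{-\sigma/2+o_P(1)}$. If $k=1$, then $\Delta\ge c\|\beta\|_\infty^\sigma$ with high probability.*

We prove the lower bounds within $\mathcal G_1$ and the upper bounds over $\mathcal G$. The theorems therefore hold for every intermediate class, whatever the number of indices in (1). The median is only a convenient choice: the lower bounds hold for every subject, and the upper bounds for all but any fixed fraction.

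For Laplace noise and two derivatives, the exponents are as follows.

| Margin $k$ | 1 | 2 | 3 | 4 | $\to\infty$, or oracle |
|---|---|---|---|---|---|
| Limit of $-\log\Delta/\log N$ | 0 | 8/5 | 16/9 | 24/13 | 2 |

Assumption 1 of Luo et al. allows any invalid set of size below $p/2$. It thus corresponds to $k=1$ for odd $p$ and $k=2$ for even $p$. Under that assumption alone, the worst-case diameter decays at most polynomially along odd $p$, but exponentially along even $p$.

These are statements about identification. The upper bounds apply to any member of the class that fits the population law exactly, and they do not include sampling error.

## 4. Construction of Equivalent Dose-response Functions

All the lower bounds follow the pattern of (2). Partition the instruments into $A,B,J$ with $|A|=|B|=s$ and $|J|=k$. Suppose that $\phi=\mathcal Af$ has the property that
$$\phi\{z_B(x)+z_J(x)\}\ \text{ does not depend on }x_J. \tag{7}$$
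For any $z_0\in Z_J$, the functions
$$g_1(t,x)=\lambda f\{t-z_A(x)\},\qquad g_2(t,x)=\lambda\phi\{z_B(x)+z_0\}$$
are then equivalent. Under $g_2$ the treatment has no effect. If $\|\beta\|_2\le2$ and $\lambda=2^{-\sigma}/\|f\|_{C^\sigma}$, they lie in $\mathcal G_1(A)$ and $\mathcal G_1(B)$, with index vectors $\beta_A/2$ and $\beta_B/2$.

Let $\operatorname{osc}(f)$ be the infimum of the oscillation of $f$ over intervals of length two. For every subject,
$$\delta(x)\ge2^{-\sigma-1}\operatorname{osc}(f)/\|f\|_{C^\sigma}. \tag{8}$$
If $\phi$ vanishes on $Z_{B\cup J}$, then $g_2=0$, and (8) also bounds $\Delta^{\rm ora}$.

**Proposition 1** *For large $p$ and every nonzero $\beta$ with $\|\beta\|_2\le2$, we have $\Delta^{\rm ora}\ge cN^{-\sigma}$ under (N1) and $\Delta^{\rm ora}\ge c(N\log N)^{-\sigma/2}$ under (N2). If $k=1$, then $\Delta\ge c\|\beta\|_\infty^\sigma$ for every noise law.*

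**Proof** The set $Z_{B\cup J}$ has at most $N$ points. Each interval $[j,j+1]$, $j\in\mathbb Z$, therefore contains a gap of length $1/(N+1)$, with midpoint $b_j$, say. Under (N1), take $\phi(z)=\sum_jK\{(N+1)(z-b_j)\}$ and $f=\mathcal A^{-1}\phi$. Then $\|f\|_{C^\sigma}\le CN^r$ and $\operatorname{osc}(f)\ge cN^a$, so (8) gives the first claim.

Under (N2), list the points as $z_1,\ldots,z_N$ with multiplicity. Put $\zeta_l=e^{iz_l/N}$ and $\omega=\lceil3\sqrt{N\log N}\rceil$. Let $\sum_{j<N}c_j\zeta^j$ be the remainder of $\zeta^{\omega N}$ modulo $\prod_l(\zeta-\zeta_l)$. The $j$th divided difference in its Newton form is a sum of $\binom{\omega N}{j}$ numbers of modulus one. Hence $\sum_j|c_j|\le(2\omega N)^N$. Set
$$f(t)=\cos(\omega t)-e^{-\omega^2/2}\operatorname{Re}\sum_{j<N}c_je^{j^2/(2N^2)}e^{ijt/N}.$$
Since $\mathcal A$ multiplies $e^{iut}$ by $e^{-u^2/2}$, the function $\mathcal Af$ vanishes at every $z_l$. The second term of $f$ has $C^\sigma$ norm at most $2e^{-\omega^2/2}(2\omega N)^N=o(1)$. Thus (8) is at least $c\omega^{-\sigma}$.

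If $k=1$, take $J=\{j\}$ with $|\beta_j|=\|\beta\|_\infty$, and $f(t)=\cos(\pi t/\beta_j)$. Then $\mathcal Af$ has period $2|\beta_j|$, which gives (7). Also $\operatorname{osc}(f)\ge1$, and (8) finishes the proof. □

For $k\ge2$, Dirichlet's theorem supplies a cosine that satisfies (7) approximately. Making it exact requires care, because points of $Z_{B\cup J}$ can be much closer together than their average spacing. We correct the phase consistently across all such near-collisions.

**Proposition 2** *Suppose (N1) holds. Fix $k\ge2$ and $\eta\in(0,1/10)$, and put $\tau=1/(k-1)$ and $h=2^{-\eta p}/N$. With high probability, $\Delta\ge p^{-C}h^{\sigma r/(r+\tau)}$.*

**Proof** Take $J=\{1,\ldots,k\}$ and any nonrandom $A,B$. Write $\theta=(2\beta_1,\ldots,2\beta_k)$, and let $Q=h^{-r/(r+\tau)}$, so that $Q^{-\tau}=(Qh)^r$.

*Step 1: an approximate period.* Let $q\le Q$ be given by Dirichlet's theorem. By (4) and a union bound, $q>Q/p$ with probability $1-O(1/p)$. Put $\omega=2\pi q/|\theta_1|$. Under (3),
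$$Q/p\le\omega\le\pi p^2Q,\qquad |e^{i\omega\theta_j}-1|\le CQ^{-\tau}\quad(j\le k). \tag{9}$$

*Step 2: chains of near-collisions are short.* Form a graph on $\{-1,1\}^{B\cup J}$, and write $z=z_B+z_J$. Join two vertices by a *flip edge* if they differ in just one coordinate and it lies in $J$. Join them by a *near edge* if their values of $z$ differ by at most $h$. Put $\kappa=\lceil1/\eta\rceil$ and $M=2^{\kappa+k}$. We claim that, with high probability, every component has at most $M$ vertices.

Otherwise there is a connected set of $M+1$ vertices. Their restrictions to $B$ take more than $2^\kappa$ values. By (F1), these include affinely independent vectors $x^0,\ldots,x^\kappa$. Along any edge, $z_B$ changes by $n^{\mathsf T}\theta$ up to an error $h$, for an integer vector $n$ with $\|n\|_\infty\le1$. Hence there are integer vectors $n_j$ with
$$|z_B(x^j)-z_B(x^0)-n_j^{\mathsf T}\theta|\le Mh,\qquad\|n_j\|_\infty\le M\quad(1\le j\le\kappa).$$
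Conditioning on $\theta$ and using (F3), the probability of any such configuration is at most
$$C2^{s(\kappa+1)}(h\sqrt p)^\kappa\le C2^s(2^{-\eta p}\sqrt p)^\kappa\to0.$$
This proves the claim. By (F3), we also have with high probability
$$|n^{\mathsf T}\theta|>(2M+1)h\quad\text{for all }n\in\mathbb Z^k\text{ with }0<\|n\|_1\le2M+1. \tag{10}$$

*Step 3: the correction.* Choose a root $x^\circ$ in each component. Following a path from the root gives each vertex $x$ a label $n(x)\in\mathbb Z^k$ with
$$\|n(x)\|_1\le M,\qquad|z(x)-z(x^\circ)-n(x)^{\mathsf T}\theta|\le Mh.$$
By (10), the label is unique, it is constant along near edges, and $z(x)-n(x)^{\mathsf T}\theta$ is constant along flip edges.

Define a step function equal to $e^{-i\omega n(x)^{\mathsf T}\theta}-1$ within distance $h/2$ of each $z(x)$, and zero elsewhere. Overlapping intervals receive the same value, because their vertices are joined by a near edge. Let $\varrho$ be its convolution with $K_h$. The convolution preserves the values at the points $z(x)$, and (9) gives $|\varrho^{(j)}|\le CQ^{-\tau}h^{-j}$ for $j\le r$. Put
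$$\phi(u)=\operatorname{Re}\big[e^{i\omega u}\{1+\varrho(u)\}\big],\qquad f=\mathcal A^{-1}\phi.$$
Then $\phi\{z(x)\}=\cos[\omega\{z(x)-n(x)^{\mathsf T}\theta\}]$ is constant along flip edges, so (7) holds exactly.

Since $Qh$ is exponentially small, $\omega\le1/h$ for large $p$. Leibniz's rule bounds the $j$th derivative of $e^{i\omega u}\varrho(u)$ by
$$CQ^{-\tau}h^{-j}=CQ^j(Qh)^{r-j}.$$
This is at most $CQ^r$ for $j\le r$, and it is $o(\omega^a)$ for $j\le a$. Therefore $\|f\|_{C^\sigma}\le C(\omega^r+Q^r)$ and $\operatorname{osc}(f)\ge c\omega^a$. By (8) and (9), $\Delta\ge p^{-C}Q^{-\sigma}$. □

## 5. Recovery of the Personalized Dose-response Function

The upper bounds must hold for exponentially many pairs $(S_1,S_2)$ at once. They rest on three lemmas, proved in Appendix A.

**Lemma 1** *Fix $\eta\in(0,1/10)$, $R>0$ and an odd integer $\ell\ge2^{4/\eta^2}$. With high probability, the following hold for all disjoint $A,B,J$ with $|A|=|B|$, $|J|\ge\eta p$ and $m=|A|+|J|\ge p/4$, where $h_m=2^{\eta p-m}$.*

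*(i) If $A=B=\emptyset$, then $Z_J$ is $h_m$-dense in $[-R,R]$.*

*(ii) For every $y\in[-R,R]^\ell$, there are $\zeta_1,\ldots,\zeta_\ell\in Z_J$ and $w_1,\ldots,w_{\ell-1}\in[-3,3]$, with $w_j\in Z_B$ for odd $j$ and $w_j\in Z_A$ for even $j$, such that*
$$|w_{j-1}+w_j+\zeta_j-y_j|\le h_m\quad(1\le j\le\ell),\qquad w_0=w_\ell=0.$$

Exponential density of the sums over one given set of random weights is classical (Lueker, 1998; Borgs et al., 2001). The additional content here is the uniformity over all sets and the linked equations in (ii), which reuse the same weights.

**Lemma 2** *Fix $k_0\ge2$ and $R>0$, and let $\rho=\rho_p\in(0,1)$ be nonrandom. With high probability, for all distinct $i_1,\ldots,i_{k_0}$, the sums $\sum_j2n_j\beta_{i_j}$ with $n\in\mathbb Z^{k_0}$ and $\|n\|_1\le p^6\rho^{-1/(k_0-1)}$ are $\rho$-dense in $[-R,R]$.*

**Lemma 3** *Let $\|f\|_{C^\sigma}\le2$ and $M=\sup_{[-1,1]}|\mathcal Af|$. Under (N1), $\sup_{[-1,1]}|f|\le CM^{\sigma/r}$. Under (N2), if $M\le e^{-D}$ for a sufficiently large integer $D$, then $\sup_{[-1,1]}|f|\le C(D^{-1}\log^2D)^{\sigma/2}$.*

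**Proposition 3** *Fix $\eta\in(0,1/10)$, $R_0\ge3$ and $k_0\ge2$. Put $h=2^{2\eta p}/N$ and $\tau_0=1/(k_0-1)$. With high probability, every equivalent pair satisfies the following, outside a set of subjects of probability at most $2/R_0^2$.*

*(i) Under (N1), $\delta(x)\le C\|\beta\|_\infty^\sigma$. Moreover, $\delta(x)\le Ch^\sigma$ if $S_1=S_2$, and $\delta(x)\le Cp^6h^{\sigma r/(r+\tau_0)}$ if $k\ge k_0$.*

*(ii) Under (N2), $\delta(x)\le C(p^3h)^{\sigma/2}$ if $S_1=S_2$ or $k\ge2$.*

**Proof** Let $A=S_1\setminus S_2$, $B=S_2\setminus S_1$, $I=S_1\cap S_2$, and let $J$ contain the remaining instruments. Then $|A|=|B|$, $|A|+|J|=p-s$ and $|J|\ge k$.

Fix a subject $x^*$ whose four sums $z_A,z_B,z_I,z_J$ all lie in $[-R_0,R_0]$. By (3) and Chebyshev's inequality, this excludes probability at most $2/R_0^2$. Hold $x_I=x_I^*$, and let $G_1(\cdot,x_A)$ and $G_2(\cdot,x_B)$ be the images of $g_1,g_2$ under $\mathcal A$. Equivalence says
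$$G_1(\beta^{\mathsf T}x,x_A)=G_2(\beta^{\mathsf T}x,x_B)\quad\text{whenever }x_I=x^*_I. \tag{11}$$
By Lemma 3, it suffices to bound
$$M=\sup_{|z|\le1}|G_1(z,x^*_A)-G_2(z,x^*_B)|.$$
Under (N2) we put $D=\lfloor1/(ph)\rfloor$ and show $M\le e^{-D}$, which gives (ii).

*Case 1: $|J|\ge\eta p$.* This case includes $S_1=S_2$. Let $\mathcal F$ be the family of differences $G_1(\cdot,x_A)-G_2(\cdot,x_B)$ with $|z_A(x)|,|z_B(x)|\le R_0$.

Take such a difference $F$ and a point $|z|\le4$. Apply Lemma 1(ii) with $y_j=z-z_I(x^*)$, subtracting in addition $z_A(x)$ from $y_1$ and $z_B(x)$ from $y_\ell$. This gives a path from $x_A$ to $x_B$ that alternates between sign vectors on $A$ and on $B$. By (11), its $j$th step defines a member $F_j\in\mathcal F$ with a zero within $h$ of $z$. The alternating sum telescopes to $F=F_1-F_2+\cdots+F_\ell$. Therefore
$$|F(z)|\le\ell h\max_{\widetilde F\in\mathcal F}\ \sup_{|u-z|\le h}|\widetilde F'(u)|. \tag{12}$$

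Under (N1), let $M_j=\max_{F\in\mathcal F}\sup_{[-1,1]}|F^{(j)}|$. Use (12) for $|z|\le1-h$, and the mean value theorem near the endpoints. With (F5), this gives $M_0\le(\ell+1)hM_1\le ChM_0^{1-1/r}$. Hence $M\le Ch^r$, which implies all the bounds in (i) in this case.

Under (N2), let $P_F$ be the Taylor polynomial of $F$ at zero of degree $D$. By (6), $P_F$ and $P_F'$ approximate $F$ and $F'$ on $[-5,5]$ within $e_D=C^D/\sqrt{D!}$. Put
$$W(z)=(1+z^2)^{-D},\qquad M_*=\max_{F\in\mathcal F}\sup_{\mathbb R}|P_F|W.$$
The substitution $z=\tan\vartheta$ turns $P_FW$ into a trigonometric polynomial of degree at most $2D$. Bernstein's inequality and $|W'|\le DW$ thus give $|P_F'|W\le3DM_*$. Chebyshev's growth bound gives $|P_F(z)|\le(4|z|)^DM_*$ for $|z|\ge1$, so $M_*$ is attained in $[-4,4]$. Now (12) yields
$$M_*\le e_D+\ell h\,(e_D+3De^{Dh}M_*).$$
Since $Dh\le1/p$, we obtain $M_*\le Ce_D$. Hence $M\le2^DM_*+e_D\le e^{-D}$ for large $p$.

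*Case 2: $|J|<\eta p$.* Here $|A|=|B|\ge p-s-\eta p$. By Lemma 1(i), the sets $\mathcal U=Z_A-z_A(x^*)$ and $\mathcal V=Z_B-z_B(x^*)$ are $h$-dense in $[-R-1,R+1]$, where $R=8R_0+5$. Choose sign vectors $x_A(u)$ and $x_B(v)$ representing their elements, with $x^*$ representing zero. Put $z^*=\beta^{\mathsf T}x^*$ and
$$\begin{aligned}H_1(u,v)&=G_1\{z^*+u+v,x_A(u)\},&&u\in\mathcal U,\ v\in\mathbb R,\\H_2(u,v)&=G_2\{z^*+u+v,x_B(v)\},&&u\in\mathbb R,\ v\in\mathcal V.\end{aligned}$$
Let $\theta$ be zero or one of the increments $-2\beta_jx_j^*$, $j\in J$. By (11),
$$H_1(u,v+\theta)=H_2(u+\theta,v)\quad\text{on }\mathcal U\times\mathcal V. \tag{13}$$

We extend this identity by interpolation. For each $|u|\le R$, we shall choose nodes $u_i\in\mathcal U$ and weights $b_i(u)$ such that
$$\sum_i|b_i(u)|\le\Gamma,\qquad\Big|\mathcal Af(u)-\sum_ib_i(u)\mathcal Af(u_i)\Big|\le\varepsilon\quad\text{if }\|f\|_{C^\sigma}\le1. \tag{14}$$
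At $u=0$, the rule will be evaluation at zero. Choose nodes $v_j\in\mathcal V$ and weights $\widetilde b_j(v)$ in the same way, and set
$$F_1(u,v)=\sum_ib_i(u)H_1(u_i,v),\qquad F_2(u,v)=\sum_j\widetilde b_j(v)H_2(u,v_j).$$
Applying both rules to (13) gives
$$|F_1(u,v+\theta)-F_2(u+\theta,v)|\le2\Gamma\varepsilon\qquad(|u|,|v|\le R). \tag{15}$$

Fix $|z|\le1$, and put $y=z-z^*$ and $\Phi(u)=F_1(u,y-u)$. Then $\Phi(0)=G_1(z,x_A^*)$. By (15) with $\theta=0$, the value $\Phi(y)$ is within $2\Gamma\varepsilon$ of $G_2(z,x^*_B)$. It remains to compare $\Phi(y)$ with $\Phi(0)$.

Using (15) twice shows that a step of $\pm\theta$ changes $\Phi$ by at most $4\Gamma\varepsilon$. Suppose that $u$ is a sum of at most $L$ such steps and $|u-y|\le1$. Order the steps by taking a positive one when the partial sum is at most $u$, and a negative one otherwise. All partial sums then stay within distance one of the interval between $0$ and $u$, where (15) applies. Thus
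$$|\Phi(u)-\Phi(0)|\le4L\Gamma\varepsilon. \tag{16}$$

Under (N1), use Lagrange interpolation at nodes within $h$ of $u+3ih$, $1\le i\le r$, for $u\ne0$. Then (14) holds with $\Gamma\le C$ and $\varepsilon\le Ch^r$. Suppose that sums of at most $L$ steps are $\rho$-dense in $[-R,R]$, where $\rho\to0$.

On the square with center $(y,0)$ and half-width $6r\rho$, let $\mathcal I_1,\mathcal I_2$ denote interpolation at $r$ equally spaced nodes in the two variables. The function $F_1$ has a bounded $r$th derivative in $v$. It is also within $Ch^r$ of $F_2$, which has a bounded $r$th derivative in $u$. Hence
$$|F_1-\mathcal I_1\mathcal I_2F_1|\le|F_1-\mathcal I_1F_1|+|\mathcal I_1(F_1-\mathcal I_2F_1)|\le C(h^r+\rho^r).$$
On $[y-6r\rho,y+6r\rho]$, the function $\Phi$ is therefore this close to a polynomial of degree at most $2r-2$. Apply (16) at points within $\rho$ of $y+3i\rho$, $1\le i\le2r-1$, and extrapolate the polynomial to $y$. The extrapolation weights are bounded, so
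$$M\le C(Lh^r+\rho^r).$$
If $k\ge k_0$, Lemma 2 permits $\rho=h^{r/(r+\tau_0)}$ and $L=p^6\rho^{-\tau_0}$, giving $M\le Cp^6\rho^r$. For any $k\ge1$, multiples of one increment and (3) permit $\rho=2\|\beta\|_\infty$ and $L=p^3$, giving $M\le C\|\beta\|_\infty^r$. This proves (i).

Under (N2), use Lagrange interpolation at fixed nodes $u_i$ within $h$ of $i/D$, $0\le i<D$, with $u_0=0$. Since $|u_i-u_j|\ge|i-j|/(2D)$,
$$|b_i(u)|\le\frac{\{2D(R+2)\}^{D-1}}{i!\,(D-1-i)!}\le C^D,$$
and likewise $|b_i'(u)|\le C^D$. With (6), this gives $\Gamma\le C^D$, $\varepsilon\le C^D/\sqrt{D!}$, and $|\Phi'|\le C^D$ on $[-R,R]$. Apply Lemma 2 to two instruments in $J$, with $\rho=(D!)^{-1/4}$. Using (16) at a point within $\rho$ of $y$ gives $M\le p^6C^D(D!)^{-1/4}\le e^{-D}$ for large $p$. □

**Proof of Theorems 1 and 2** Combine Propositions 1–3 with $\Delta\ge\Delta^{\rm ora}$. Taking $R_0=3$ in Proposition 3 covers more than half of the subjects. Since $N\ge2^{p/2}$, polynomial factors in $p$ are $N^{o(1)}$, and $\eta$ may be taken arbitrarily small. For Theorem 1(ii), take $k_0=k$. When $k\to\infty$, take $k_0$ fixed and arbitrarily large. Finally, $\|\beta\|_\infty$ has order $(\log p/p)^{1/2}$ with high probability. □

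## Appendix A. Complementary proofs

**Proof of Lemma 1** We treat (i) as the version of (ii) with $\ell=1$ and $A=B=\emptyset$. Write $h=h_m$. The proof takes high moments of a smoothed count of solutions and sorts configurations by rank, a device also used for number partitioning by Borgs et al. (2009).

Generate all the $w_j$ and $\zeta_j$ from independent uniform sign vectors. Then
$$V=(w_{j-1}+w_j+\zeta_j)_{j\le\ell}=\sum_i\beta_i\xi_i,$$
where the $\xi_i\in\{-1,0,1\}^\ell$ are independent. For $i\in J$, $\xi_i$ is a uniform sign vector. For $i\in B$, it is a randomly signed sum of the vectors $e_j+e_{j+1}$ over odd $j<\ell$, and for $i\in A$ over even $j<\ell$. The other $\xi_i$ are zero.

*Step 1: subspace probabilities.* For a subspace $\mathcal L\subseteq\mathbb R^\ell$ of codimension $d$, we claim
$$\prod_i\sup_vP(\xi_i\in v+\mathcal L)\le(2^{-\eta p/2}h)^d. \tag{17}$$
The vectors $e_j+e_{j+1}$ span the hyperplane $\mathcal H=\{y:\sum_j(-1)^jy_j=0\}$. Its image in $\mathbb R^\ell/\mathcal L$ has dimension $d$ if $\mathcal L\not\subseteq\mathcal H$, and $d-1$ otherwise. Apply (F1) in this quotient, using $|A|=|B|$. If $A$ is empty or $\mathcal L\not\subseteq\mathcal H$, the left side of (17) is at most $2^{-md}$, which suffices.

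Otherwise it is at most $2^{-m(d-1)}$, which suffices when $d\ge2/\eta$. When $d<2/\eta$ and $\mathcal L\subseteq\mathcal H$, apply (F2) to each $i\in J$. This gives the bound $\ell^{-\eta p/2}\le2^{-2p/\eta}\le2^{-md}$, and proves (17).

Now stack $\kappa$ independent copies of $(\xi_1,\ldots,\xi_p)$ into a $\kappa\ell\times p$ matrix $\Xi$. For $\mathcal L\subseteq(\mathbb R^\ell)^\kappa$ of codimension $d$, let $\mathcal L_b$ consist of the $b$th blocks of those members whose earlier blocks vanish. The codimensions of the $\mathcal L_b$ sum to $d$. Given its earlier blocks, a column can belong to $\mathcal L$ only if its $b$th block lies in one particular coset of $\mathcal L_b$. Hence (17) implies
$$P(\text{all columns of }\Xi\text{ lie in }\mathcal L)\le(2^{-\eta p/2}h)^d. \tag{18}$$

*Step 2: a smoothed count.* Put $\chi(w)=\prod_{1\le j<\ell}K(w_j/6)$ and
$$\mathcal N(y)=E_\xi\Big\{\chi(w)\prod_{j\le\ell}K_h(V_j-y_j)\Big\}.$$
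It suffices to show that $\mathcal N(y)>0$ on a grid of mesh $h$ covering $[-R,R]^\ell$.

Choose a real even Schwartz function $\Lambda$ with $0\le\widehat\Lambda\le1$, where $\widehat\Lambda$ equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\bar K$ be the convolution of $K_h$ with $p^6\Lambda(p^6\cdot)$, and put
$$\psi(v)=\prod_jK_h(v_j)-\prod_j\bar K(v_j).$$
Write $\mathcal N=\mathcal N_0+\mathcal E$, where $\mathcal N_0$ uses $\bar K$ in place of $K_h$, and $\mathcal E(y)=E_\xi\{\chi(w)\psi(V-y)\}$.

*Step 3: the main term.* With high probability,
$$\prod_{i\in J}|\cos(\omega\beta_i)|\le e^{-c\min(\omega^2,p)}\quad\text{for all }|J|\ge\eta p,\ |\omega|\le2p^6. \tag{19}$$
To see this, choose a constant $C_0$ such that, with high probability, all but $\eta p/2$ of the numbers $\sqrt p\,|\beta_i|$ lie in $[1/C_0,C_0]$. This gives (19) for $|\omega|\le\sqrt p/C_0$, and also $\|\beta_J\|_2^2\ge c$. For larger $|\omega|$, the normal variable $\omega\beta_i$ has standard deviation at least $1/C_0$. Thus $P\{|\cos(\omega\beta_i)|>1-c_0\}\le\eta/4$ for a small constant $c_0$. Hoeffding's inequality and a union bound over a grid of mesh $1/p$ show that, at every such $\omega$, all but $\eta p/2$ factors are at most $1-c_0/2$. This proves (19).

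By Fourier inversion, (19) and $\|\beta\|_\infty\to0$, the function $u\mapsto E_\xi\bar K(\zeta_j-u)$ differs from the $N(0,\|\beta_J\|_2^2)$ density by $o(1)$, uniformly in $u$ and $J$. Also $P_\xi(|w_j|\le2)\ge1/2$ by (3). Conditioning on $w$ now gives $\mathcal N_0(y)\ge c_1>0$, uniformly over the sets and grid points.

*Step 4: the remainder.* Let $\kappa$ be a fixed even integer. Then $E_\beta\,\mathcal E(y)^\kappa=E_\Xi\,\mathcal J(\Xi)$, where
$$\mathcal J(\Xi)=E_\beta\prod_{b\le\kappa}\chi(w^b)\psi(V^b-y).$$
Let $\mathcal L$ be the column space of $\Xi$, and $d$ its codimension. The columns belong to a fixed finite set, so the number of possible $\mathcal L$ is bounded independently of $p$.

First suppose that $\mathcal L$ contains an entire block $\mathbb R^\ell$. Write the stacked $w^b$ as $\Xi'\beta$, where $\Xi'$ has entries in $\{-1,0,1\}$. Fourier inversion gives
$$|\mathcal J(\Xi)|\le C\iint\prod_b|\widehat\chi(\nu^b)\widehat\psi(\omega^b)|\,\exp\Big(-\frac{\|\Xi^{\mathsf T}\omega+\Xi'^{\mathsf T}\nu\|_2^2}{2p}\Big)\,d\omega\,d\nu,$$
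with $\nu$ absent if $\ell=1$. The transform $\widehat\psi$ vanishes on $[-p^6,p^6]^\ell$. On the support of the integrand, the projection of $\omega$ onto $\mathcal L$ therefore has length at least $p^6$. As there are finitely many possible spanning sets, $\|\Xi^{\mathsf T}\omega\|_2\ge cp^6$.

If $\|\nu\|_2\le p^5$, the exponential is at most $e^{-cp^{11}}$. The integral of $\prod_b|\widehat\chi(\nu^b)|$ over $\|\nu\|_2>p^5$ is at most $Ce^{-cp^{5/2}}$. Since $\|\widehat\psi\|_1\le Ch^{-\ell}$, we get $|\mathcal J(\Xi)|\le e^{-p^2}$ for large $p$.

Now suppose that $\mathcal L$ contains no entire block. A generic vector of $\mathcal L^\perp$ is then nonzero on every block. By (F2), applied to the columns in $J$, all columns lie in $\mathcal L$ with probability at most $\kappa^{-\eta p/2}$.

Moreover, $|\psi(v)|\le\prod_j(K_h+|\bar K|)(v_j)$, and each factor has integral at most $C$ and supremum at most $C/h$. Apply (F3) to $\kappa\ell-d$ independent rows, and bound the other $d$ factors by their suprema. This gives $|\mathcal J(\Xi)|\le Cp^{\kappa\ell}h^{-d}$. Together with (18), it bounds the contribution of $\mathcal L$ by
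$$Cp^{\kappa\ell}\min\{2^{-\eta pd/2},\ 2^{pd}\kappa^{-\eta p/2}\}.$$
If $d\ge2(\ell+4)/\eta$, the first entry is at most $2^{-(\ell+4)p}$. For all smaller $d$, the second entry satisfies this bound once $\kappa$ is large enough.

Markov's inequality therefore gives $P\{|\mathcal E(y)|\ge c_1\}\le2^{-(\ell+3)p}$ for large $p$. There are at most $4^p$ triples of sets and $C2^{\ell p}$ grid points for each. A union bound finishes the proof. □

**Proof of Lemma 2** Put $\theta_j=2\beta_{i_j}$, $\alpha_j=\theta_j/\theta_1$ and $L=p^3\rho^{-1/(k_0-1)}$. Consider the lattice of vectors
$$(n^{\mathsf T}\theta/\rho,\ n_2/L,\ldots,n_{k_0}/L),\qquad n\in\mathbb Z^{k_0}.$$
Its dual consists of the vectors $(q\rho/\theta_1,L(m_2-q\alpha_2),\ldots,L(m_{k_0}-q\alpha_{k_0}))$ with integer $q,m_j$. Under (3), a nonzero dual vector of length at most $k_0$ requires $1\le|q|\le k_0/\rho$ and $\max_j\langle q\alpha_j\rangle\le k_0/L$. By (4), this has probability at most $Cp^{-3(k_0-1)}$. The sum over at most $p^{k_0}$ index tuples tends to zero.

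By (F4), all these lattices thus have covering radius at most one, with high probability. Given $|y|\le R$, approximate $(y/\rho,0,\ldots,0)$ by a lattice point. Then $|n^{\mathsf T}\theta-y|\le\rho$ and $|n_j|\le L$ for $j\ge2$. By (3), $|n_1|\le Cp^2L$, so $\|n\|_1\le p^3L$ for large $p$. □

**Proof of Lemma 3** Under (N1), $\mathcal A^{-1}$ is a differential operator of order $a$, and (F5) gives the claim.

Under (N2), write $G=\mathcal Af$ and fix $|t|\le1$. By (6), the Taylor polynomial of $G$ at $t$ of degree $D$ is bounded by $2e^{-D}$ on $[-1,1]$. Markov's polynomial inequality gives $|G^{(j)}(t)|\le2D^{2j}e^{-D}$ for $j\le D$.

The function $v\mapsto Ef(t+\sqrt v\,U)$ extends analytically to $\operatorname{Re}v>0$. By the heat equation,
$$Ef(t+\sqrt v\,U)=\sum_{j\ge0}\frac{(v-1)^j}{2^jj!}G^{(2j)}(t),\qquad0<v\le1.$$
Put $j_0=\lfloor D/(8\log D)\rfloor$. The terms with $j\le j_0$ are at most $2e^{-D/2}$ in absolute value. By (6) and $\sqrt{(2j)!}\le2^jj!$, the remaining terms sum to at most $2(1-v)^{j_0}/v$. The series is therefore at most $D^{-\sigma}$ in absolute value for $v_0\le v\le1$, where $v_0=C_1D^{-1}\log^2D$ and $C_1$ is large.

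The function $u\mapsto Ef(t+uU)$ has a bounded $\sigma$th derivative. Extrapolating it from $\sqrt{v_0},2\sqrt{v_0},\ldots,\sigma\sqrt{v_0}$ to zero gives $|f(t)|\le C(D^{-\sigma}+v_0^{\sigma/2})$. □

## References

W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen*, 296, 1993.

C. Borgs, J. Chayes, and B. Pittel. Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures & Algorithms*, 19, 2001.

C. Borgs, J. Chayes, S. Mertens, and C. Nair. Proof of the local REM conjecture for number partitioning. I: Constant energy scales. *Random Structures & Algorithms*, 34, 2009.

R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

X. D'Haultfœuille and P. Février. Identification of nonseparable triangular models with discrete instruments. *Econometrica*, 83, 2015.

P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51, 1945.

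J. Freyberger. On completeness and consistency in nonparametric instrumental variable models. *Econometrica*, 85, 2017.

J. Freyberger and J. L. Horowitz. Identification and shape restrictions in nonparametric instrumental variables estimation. *Journal of Econometrics*, 189, 2015.

Z. Guo, H. Kang, T. T. Cai, and D. S. Small. Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. *Journal of the Royal Statistical Society, Series B*, 80, 2018.

J. Hartford, V. Veitch, D. Sridhar, and K. Leyton-Brown. Valid causal inference with (some) invalid instruments. In *International Conference on Machine Learning*, 2021.

H. Kang, A. Zhang, T. T. Cai, and D. S. Small. Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *Journal of the American Statistical Association*, 111, 2016.

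S. Li and Z. Guo. Causal inference for nonlinear outcome models with possibly invalid instrumental variables. arXiv:2010.09922, 2020.

G. S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms*, 12, 1998.

W. Luo, Y. Zhu, X. Zhang, and L. Lin. A semi-parametric estimation of personalized dose-response function using instrumental variables. *Journal of Machine Learning Research*, 25, 2024.

A. M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory, Series A*, 47, 1988.

J. Penn, L. M. Gunderson, G. Bravo-Hermsdorff, R. Silva, and D. S. Watson. BudgetIV: Optimal partial identification of causal effects with mostly invalid instruments. arXiv:2411.06913, 2024.

A. Santos. Inference in nonparametric instrumental variables with partial identification. *Econometrica*, 80, 2012.

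A. Torgovitsky. Identification of nonseparable models using instruments with small support. *Econometrica*, 83, 2015.
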